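\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\parskip \smallskipamount
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\Z{\mathbb{Z}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{\Large\bf Lower large deviations for the longest match between
two i.i.d.\ sequences: the exact range of the Poisson rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Take two independent i.i.d.\ sequences of comparable lengths $m,n$, with the
same letter law on a finite alphabet. Let $M$ be the length of their longest
common substring, and let $\mu$ be the asymptotic mean number of maximal
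matches of length at least $k$. For $k\to\infty$ with $k=O(\ln n)$, we
determine exactly when the Poisson rate $\ln\P(M<k)\sim-\mu$ is correct.
For equally likely letters and $k\mu/n\to c\in(0,\infty)$, we prove that
$-(k/n)\ln\P(M<k)$ has a limit which does not depend on the alphabet. It equals
the Poisson value $c$ if and only if $c$ is at most an explicit constant.
When $m\sim n$ this constant is $1$ and the phase transition is of second
order. The same limit function gives the Laplace transform of the number of
matches. For unequal letter probabilities, the ratio $-\mu^{-1}\ln\P(M<k)$
instead passes from $1$ to $0$ along a normal distribution function.

\vspace*{2mm}
\noindent{\footnotesize{\em AMS subject classification.}
Primary 60F10; secondary 60C05, 60G70, 82B26.}

\noindent{\footnotesize{\em Keywords and phrases.}
Longest run, longest common substring, large deviations, Laplace transform,
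Poisson approximation, relative entropy, phase transition.}
\end{abstract}

\section{Introduction}
Long runs entered molecular biology when it became necessary to decide whether
a word shared by two strands of DNA could be due to chance. If the strands are
compared letter by letter, their longest agreement is the longest run of heads
$L(n)$ in $n$ tosses of a coin with some success probability $p$. By the law of
Erd\H{o}s and R\'enyi \cite{ER} it is about $\log_{1/p}n$. Arratia and Waterman
\cite{AW} found that this value doubles when one strand may be shifted along
the other.

Let $X=X_1\cdots X_m$ and $Y=Y_1\cdots Y_n$ consist of independent letters from
$A=\{0,\ldots,q-1\}$, $q\ge2$, with a common law $\pi$ such that all $\pi_a>0$.
Put $p=\sum_a\pi_a^2$. We write $X_s^t=X_s\cdots X_t$ and call $X_s^{s+k-1}$ a
{\em $k$-window} of $X$. The {\em longest match} $M$ is the largest $k$ for
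which a $k$-window of $X$ equals a $k$-window of $Y$. The number of maximal
matches of length at least $k$ is
\[
W=\#\big\{(s,t):\ X_s^{s+k-1}=Y_t^{t+k-1},\ \text{and }
\min(s,t)=1\text{ or }X_{s-1}\ne Y_{t-1}\big\},
\]
so that $\{M<k\}=\{W=0\}$. The law $\pi$ is fixed, and limits are taken along
sequences of triples $(m,n,k)$ which, throughout the paper, satisfy
\begin{equation}\label{standing}
n\to\infty,\qquad m/n\to\tau\in(0,\infty),\qquad k\to\infty,\qquad k=O(\ln n).
\end{equation}
Then $\E W\sim\mu:=mn(1-p)p^k$.

The large deviations of $L(n)$ are well understood. Mao, Wang and Wu \cite{MWW}
estimated both tails. Konstantopoulos, Liu and Yang \cite{KLY} obtained Laplace
transform asymptotics and two large deviation principles from the bounds
\begin{equation}\label{runs}
(1-p^k)^{n-k+1}\le\P(L(n)<k)\le\big(1-(1-p)p^k\big)^{n-k+1},\qquad 1\le k\le n,
\end{equation}
which are their Lemma 2. They asked for large deviations in Markov dependent
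trials, and pointed out that Stein--Chen estimates are too coarse for this
purpose.

The same obstacle arises for $M$, which is the longest diagonal run in the
dependent array of trials $\{X_s=Y_t\}$. Arratia, Gordon and Waterman
\cite{AGW86,AGW90} proved that $\P(M<k)$ is close to $e^{-\mu}$. Their error
bounds are additive, and exceed $e^{-\mu}$ once $\mu$ is much larger than
$\ln n$. Later work has treated general scores \cite{DKZ}, different letter
laws \cite{AW2,N}, and almost sure behavior for mixing sources \cite{BLR,Sh}.
All of it concerns values of $M$ near the typical one. Here we ask how far
below the typical value the {\em Poisson rate}
\begin{equation}\label{poisson}
\ln\P(M<k)\sim-\mu
\end{equation}
remains correct, and what replaces it where it first fails.

The main case is that of equally likely letters. General correlation
inequalities then give \eqref{poisson} when $\mu=o(n/k)$; see Lemma
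\ref{sparse}. They do not give the constant when $\mu$ is of order $n/k$,
because a typical $k$-window then overlaps a number of matches that is of order
one. Let $h(x)=x\ln x-x+1$ and
\begin{equation}\label{ctau}
c_\tau=\inf\left\{\frac{\tau h(x)+h(y)}{(1-x)(y-1)}:\ x,y\ge0,\
(1-x)(y-1)>0\right\}\in(0,\infty).
\end{equation}
For $\lambda=\infty$ we read $\E e^{-\lambda W}$ as $\P(M<k)$.

\begin{theorem}\label{main}
Suppose that the letters are equally likely and that
$k\mu/n\to c\in(0,\infty)$. For every $0<\lambda\le\infty$,
\begin{equation}\label{limit}
-\frac kn\ln\E e^{-\lambda W}\longrightarrow\Psi_\tau(z),
\qquad z=c(1-e^{-\lambda}).
\end{equation}
The function $\Psi_\tau$, given by \eqref{Psi} below, is concave and
nondecreasing and does not depend on the alphabet. It has the following
properties.\\
(i) Poisson regime: for $z\le c_\tau$,
\[
\Psi_\tau(z)=z.
\]
(ii) Supercritical regime: for $z>c_\tau$,
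\[
\Psi_\tau(z)\le c_\tau\big(1+\ln(z/c_\tau)\big)<z.
\]
(iii) Equal lengths: $c_1=1$, and $(z-\Psi_1(z))/(z-1)^2$ stays between two
positive constants as $z\downarrow1$.
\end{theorem}

Thus, for two uniform sequences of length $n$, the Poisson rate needs no
correction until the expected number of matches reaches $n/k$, and at that
point there is a second-order phase transition. As far as we know, neither the
existence of the limit nor the transition has been established before.

\begin{remark}
A short heuristic explains the value $1$. Take $q=2$ and $m=n$, and change the
frequency of ones to $(1+\epsilon)/2$ in $X$ and $(1-\epsilon)/2$ in $Y$, where
$\epsilon^2=v/k$. This costs about $vn/k$ in relative entropy and multiplies
$\mu$ by about $e^{-v}$. The total cost $(v+ce^{-v})n/k$ can be made smaller
than $\mu$ exactly when $c>1$. The main work is to show that for $c\le1$ no
other way of separating the sequences does better than the Poisson rate,
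including those that involve words of length comparable to $k$.
\end{remark}

For any other letter law the Poisson rate fails at a larger multiple of
$\ln n$, and it fails gradually. Let $H$ and $\sigma^2$ be the mean and
variance of $-\ln\pi_a$ when $a$ is drawn with probability $\pi_a^2/p$, and let
$\Phi$ be the standard normal distribution function.

\begin{theorem}\label{nonuniform}
Suppose that $\pi$ is not uniform and that
$(kH-\ln n)/(\sigma\sqrt k)\to x\in[-\infty,\infty]$. Then
$-\mu^{-1}\ln\P(M<k)\to\Phi(x)$.
\end{theorem}

Theorem \ref{nonuniform} needs only standard tools. Together the two theorems
settle the range of \eqref{poisson}.

\begin{corollary}[Exact range of the Poisson rate]\label{range}
Under \eqref{standing}, relation \eqref{poisson} holds if and only if\\
(i) $\limsup k\mu/n\le c_\tau$, when $\pi$ is uniform;\\
(ii) $(kH-\ln n)/\sqrt k\to+\infty$, when $\pi$ is not uniform.
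\end{corollary}
For $m=n$, condition (i) reads
$k\ge\log_qn+\log_q\log_qn+\log_q(1-1/q)-o(1)$.

\begin{corollary}[Lower tail of the number of matches]\label{count}
Under the assumptions of Theorem \ref{main}, if $0<x<1$ and $c(1-x)<c_\tau$,
then $\ln\P(W\le x\mu)\sim-\mu\,h(x)$.
\end{corollary}

The transition can also be seen by looking at just one of the sequences. Put
\begin{equation}\label{scales}
\ell=\lceil k^{1/4}\rceil,\qquad j=k-\ell,\qquad r=\lceil k^{1/2}\rceil.
\end{equation}
The {\em type} of $X$ is the empirical law of its $m$ cyclically read
$j$-windows. Let $\Theta$ be the $L^1$ distance between the type and the
uniform law on $A^j$.

\begin{theorem}\label{structure}
Under the assumptions of Theorem \ref{main}:\\
(i) if $c<c_\tau$, then $\P(\Theta>\epsilon\mid M<k)\to0$ for every
$\epsilon>0$;\\
(ii) if $c>c_\tau$, then $\P(\Theta>\epsilon\mid M<k)\to1$ for some
$\epsilon>0$.
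\end{theorem}

\begin{remark}[Connections with random graphs]
The closest analogue is the lower tail of subgraph counts in the critical
window. For triangles in a random graph with a given number of edges, Jenssen,
Perkins, Potukuchi and Simkin \cite{JPPS} proved that the Poisson rate holds in
an initial part of the window and that a phase transition occurs somewhere in
it. See \cite{JPPS2,KP} for later work on the critical regime, and \cite{Chin}
for a first-order transition in lower tails. Relative entropy was applied to
such lower tails by Kozma and Samotij \cite{KS}. In our problem a single match
involves $2k\to\infty$ letters, and we use none of these results. We do borrow
the entropy proof of Sidorenko's inequality \cite{Si,Sz}, the non-overlapping
codes of Gilbert and Levenshtein (see \cite{B}), and the method of types. The
sorting of words by probability in the proof of Theorem \ref{nonuniform}
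follows the analysis by patterns in \cite{AW2,N}.
\end{remark}

Section \ref{LT} proves \eqref{limit}, and Section \ref{PT} proves the rest of
Theorem \ref{main}. Section \ref{LD} contains the proofs of Theorem
\ref{nonuniform} and the corollaries, Section \ref{CS} the proof of Theorem
\ref{structure}, and Section \ref{OP} some questions.

On a finite set, $\int$ denotes the average, the {\em volume} of a subset is its
uniform probability, and densities are taken with respect to the uniform law.
We write $D(\nu\,|\,\nu')$ for relative entropy, and $D(\nu)$ when $\nu'$ is
uniform. Also $x\wedge y=\min(x,y)$.

\section{Laplace transform asymptotics}\label{LT}
In this section the letters are equally likely and $k\mu/n\to c\in(0,\infty)$.
Hence $p=1/q$, $k\sim\log_qn$, and $np^k$ is of order $1/k$. We first define
$\Psi_\tau$. We then bound the Laplace transform from below (Lemmas
\ref{sid}--\ref{lower}) and from above (Lemmas \ref{one}--\ref{trunc}).

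Let $S$ be a finite set and $\alpha$ a stationary law on $S^{\Z}$. Write $f_i$
for the density of its marginal on $i$ consecutive coordinates, with $f_0=1$,
and put $D_i(\alpha)=\int f_i\ln f_i$. The increments $u_i=D_i-D_{i-1}$ are
nonnegative, and they are nondecreasing because conditioning reduces entropy.
Their limit is denoted by $d(\alpha)$, so that $D_i(\alpha)\le i\,d(\alpha)$.
The densities of a second stationary law $\beta$ are always called $g_i$.
With $N_R$ a Poisson variable of mean $R$, define
\begin{equation}\label{Psi}
\Psi_\tau(z)=\inf\left\{R\big(\tau d(\alpha)+d(\beta)\big)
+z\,\E\int f_{N_R}\,g_{N_R}\right\},\qquad z\ge0.
\end{equation}
The infimum is over all finite $S$, all stationary $\alpha,\beta$ on $S^{\Z}$
and all $R>0$. This function is concave and nondecreasing. Uniform i.i.d.\ laws
show that $0\le\Psi_\tau(z)\le z$, so it is also continuous.

We collect four standard facts.
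\begin{lemma}\label{ent}
Let $\nu$ be a law with density $\phi$ on a finite set.\\
(a) If $E$ has volume at most $\epsilon<1$, then
$\nu(E)\le(D(\nu)+\ln2)/\ln(1/\epsilon)$. In particular,
$\nu(\phi>K)\le(D(\nu)+\ln2)/\ln K$ for $K>1$.\\
(b) If a law $\nu'$ satisfies $\nu'\le\nu/\zeta$ with $1/2\le\zeta\le1$, then
$D(\nu')\le(D(\nu)+2)/\zeta$.\\
(c) If $\alpha$ is stationary and $i\le i'$, then
$\int|f_{i'}-f_i|\le\sqrt{2(i'-i)d(\alpha)}$, where $f_i$ is evaluated on any
$i$ consecutive coordinates among the $i'$.\\
(d) Let $\nu$ be a law on $S^B$. Let $\bar\nu$ be the stationary law obtained
by concatenating independent words of law $\nu$ and placing the origin
uniformly in one of them. Then $d(\bar\nu)\le D(\nu)/B$.
\end{lemma}
\begin{proof}
For (a), restriction to $\{E,E^c\}$ gives
$D(\nu)\ge\nu(E)\ln(1/\epsilon)-\ln2$, and $\{\phi>K\}$ has volume at most
$1/K$. For (b),
$D(\nu')\le\int(\phi/\zeta)\ln^+(\phi/\zeta)\le(D(\nu)+1/e+\ln2)/\zeta$.
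Part (c) is Pinsker's inequality, since
$\int f_{i'}\ln(f_{i'}/f_i)=D_{i'}-D_i$. Part (d) follows from the convexity of
$D$, since an $i$-window meets at most $i/B+2$ of the words.
\end{proof}

The next lemma is a weighted form of Sidorenko's inequality for complete
bipartite graphs. The proof is the known one by conditionally independent
copies; see \cite{Sz}.

\begin{lemma}\label{sid}
Let $\Omega$ be finite and $G:\Omega^2\to[0,1]$. Let $\nu,\nu'$ be laws on
$\Omega$ with $\zeta:=\E_{\nu\otimes\nu'}G\ge1/2$. If
$\xi_1,\ldots,\xi_a,\eta_1,\ldots,\eta_b$ are independent and uniform on
$\Omega$, then
\[
-\ln\E\prod_{s\le a,\,t\le b}G(\xi_s,\eta_t)
\le\frac{a(D(\nu)+2)+b(D(\nu')+2)}{\zeta}-ab\ln\zeta .
\]
\end{lemma}
\begin{proof}
Let $\gamma=\zeta^{-1}G\cdot(\nu\otimes\nu')$, with marginals
$\gamma_1,\gamma_2$. Its mutual information satisfies
\[
I:=D(\gamma\,|\,\gamma_1\otimes\gamma_2)\le D(\gamma\,|\,\nu\otimes\nu')
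=\E_\gamma\ln G-\ln\zeta .
\]
Define a law $Q$ on $\Omega^{a+b}$ as follows. Draw $\xi_1$ from $\gamma_1$.
Given $\xi_1$, draw the coordinates of $\eta=(\eta_1,\ldots,\eta_b)$
independently from $\gamma(\cdot\,|\,\xi_1)$. Then draw $\xi_2,\ldots,\xi_a$
independently from the conditional law of $\xi_1$ given $\eta$. Every pair
$(\xi_s,\eta_t)$ has law $\gamma$. For the marginals of $Q$ we have
$D(Q_{\xi_1,\eta})=D(\gamma_1)+b(D(\gamma_2)+I)$ and
$D(Q_\eta)\ge bD(\gamma_2)$. By the chain rule,
\[
D(Q)=aD(Q_{\xi_1,\eta})-(a-1)D(Q_\eta)\le aD(\gamma_1)+bD(\gamma_2)+abI .
\]
By Jensen's inequality, the left side of the lemma is at most
$D(Q)-ab\,\E_\gamma\ln G$. It remains to apply Lemma \ref{ent}(b) to
$\gamma_1\le\nu/\zeta$ and $\gamma_2\le\nu'/\zeta$.
\end{proof}

We now write a pair $\alpha,\beta$ into the alphabet $A$. The letters of $S$
will be carried by short marker words, of which a $k$-window contains
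approximately a Poisson number.

\begin{lemma}\label{markers}
Fix $S,\alpha,\beta,R$ as in \eqref{Psi}. Put $\omega=\E\int f_{N_R}g_{N_R}$ and
$B=k^3$. There are laws $\nu,\nu'$ on $A^B$ such that the following hold for
independent $x\sim\nu$ and $y\sim\nu'$.\\
(a) $D(\nu)\le(R+o(1))\,d(\alpha)B/k$ and $D(\nu')\le(R+o(1))\,d(\beta)B/k$.\\
(b) Uniformly in $1\le s,t\le B-k$,
\[
\P\big(x_s\ne y_t,\ x_{s+1}^{s+k}=y_{t+1}^{t+k}\big)=(1-p)p^k(\omega+o(1)).
\]
(c) A given $k$-window of $0^kx0^k$ equals a given $k$-window of $1^ky1^k$ with
probability $O(p^k)$, uniformly in their positions.
\end{lemma}
\begin{proof}
Let $\ell$ be as in \eqref{scales} and $\ell_0=\lceil\log_q(2\ell)\rceil$.
Consider the words $0^{\ell_0}1u1$ of length $\ell$ in which $u$ does not
contain $0^{\ell_0}$. Such a word ends in $1$ and contains $0^{\ell_0}$ only as
its prefix, so two occurrences of such words cannot overlap. Their total volume
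is at least $1/(4q^3\ell)$, while each has volume $q^{-\ell}=o(1/k)$. We can
therefore choose a set of them, called {\em markers}, of volume $\rho\sim R/k$
and of cardinality divisible by $|S|$. Label the markers by elements of $S$,
using each label equally often.

For a word $w$ of any length, let $N(w)$ be the number of occurrences of
markers in it. Let $F(w)$ and $F'(w)$ be the values of $f_{N(w)}$ and
$g_{N(w)}$ at the sequence of their labels. Replacing one occurrence by another
marker neither creates nor destroys other occurrences. Hence, in a uniform
word, the labels are i.i.d.\ uniform given the positions of the markers and the
letters outside them. It follows that $F,F'$ are probability densities on
$A^B$, and we let $\nu,\nu'$ be the corresponding laws. Then
$D(\nu)=\int D_{N(w)}(\alpha)\,dw\le B\rho\,d(\alpha)$, and likewise for $\nu'$.
This is (a).

For a uniform word of length $L$, the mean of $\binom Ni$ is
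$\binom{L-i\ell+i}{i}\rho^i$ if $i\ell\le L$, and zero otherwise. So $N$
converges in law to $N_R$ when $L=k$. Also, for fixed $\theta\ge1$,
\begin{equation}\label{mom}
\int_{A^L}\theta^{N(w)}\,dw\le e^{(\theta-1)L\rho}=O(1),\qquad L\le k+1 .
\end{equation}
Since $f_i,g_i\le|S|^i$, we obtain $\int_{A^k}FF'\to\omega$.

Let $I\subset[1,B]$ be an interval, and let $\phi_I,\phi_I'$ be the densities of
$x_I,y_I$. For uniform $w\in A^B$, let $F_I$ be the value of $f_i$ at the labels
of the $i$ markers that meet $I$. Integrating out the other labels and using
stationarity gives $\phi_I(w_I)=\E[F_I\,|\,w_I]$. In particular,
\begin{equation}\label{pointwise}
\phi_I(w_I)\le|S|^{N(w_I)+2}.
\end{equation}
Take $I=[s,s+k]$. Then $F_I=F(w_{s+1}^{s+k})$ unless a marker covers $s$ or
$s+k$, which has probability at most $2\ell\rho=o(1)$. By \eqref{mom} both
variables have bounded fourth moments. So their difference tends to $0$ in
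$L^2$, and hence so does $\phi_I(w_I)-F(w_{s+1}^{s+k})$, uniformly in $s$. The
same holds for $\phi'$ and $F'$. The probability in (b) is therefore
\[
p^{k+2}\sum_{a\ne a'}\int_{A^k}\phi_{[s,s+k]}(av)\,\phi'_{[t,t+k]}(a'v)\,dv
=(1-p)p^k\left(\int_{A^k}FF'+o(1)\right),
\]
which proves (b).

For (c), suppose that the two windows contain $i$ and $i'$ padding letters. If
these occupy a common position, the windows differ. Otherwise their common
value is determined by the word $v$ of length $k-i-i'$ lying outside both
paddings. It prescribes $k-i$ consecutive letters of $x$ and $k-i'$ of $y$.
Each prescribed word is $v$ with a constant word attached at one end, so it
contains at most $N(v)+1$ markers. By \eqref{pointwise} and \eqref{mom}, the
probability is at most $p^k\int|S|^{2N(v)+6}\,dv=O(p^k)$.
\end{proof}

\begin{lemma}\label{lower}
For $0<\lambda\le\infty$ and $z=c(1-e^{-\lambda})$,
\[
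\limsup\Big(-\frac kn\ln\E e^{-\lambda W}\Big)\le\Psi_\tau(z).
\]
\end{lemma}
\begin{proof}
Fix $S,\alpha,\beta,R$ and use the notation of Lemma \ref{markers}. Extending
$X$ and $Y$ to the right can only increase $W$. So we may assume that they
consist of $a=\lceil m/(B+2k)\rceil$ blocks $\xi_s$ and
$b=\lceil n/(B+2k)\rceil$ blocks $\eta_t$, each of length $B+2k$.

Call a pair of blocks $(\xi,\eta)$ admissible if $\xi$ begins and ends with
$0^k$ and does not contain $1^k$, while $\eta$ begins and ends with $1^k$ and
does not contain $0^k$. Put $G(\xi,\eta)=e^{-\lambda W(\xi,\eta)}$ for
admissible pairs, where $W(\xi,\eta)$ is the count $W$ for these two words, and
put $G=0$ otherwise. Suppose all pairs $(\xi_s,\eta_t)$ are admissible. A
$k$-window of $X$ that crosses a block boundary is then $0^k$, which does not
occur in $Y$, and symmetrically. Hence $W\le\sum W(\xi_s,\eta_t)$. In all cases,
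therefore, $e^{-\lambda W}\ge\prod G(\xi_s,\eta_t)$.

Apply Lemma \ref{sid} with the laws of $\xi=0^kx0^k$ and $\eta=1^ky1^k$. Their
relative entropies are $D(\nu)+2k\ln q$ and $D(\nu')+2k\ln q$. Let $W_0$ count
the events in Lemma \ref{markers}(b) that occur. Let $W_1$ count the pairs of
equal $k$-windows of $\xi$ and $\eta$ other than those with one window inside
$x_2^B$ and the other inside $y_2^B$. Lemma \ref{markers}(c) gives
$\E W_1=O(kBp^k)$. If $W_1=0$, then $(\xi,\eta)$ is admissible and
$W(\xi,\eta)=W_0$. Thus $1-G\le(1-e^{-\lambda})W_0+W_1$, and
\[
1-\zeta\le B^2(1-p)p^k\big((1-e^{-\lambda})\omega+o(1)\big)\to0 .
\]
Since $a\sim m/B$, $b\sim n/B$ and $k=o(B/k)$, Lemmas \ref{sid} and
\ref{markers}(a) give
\[
-\frac kn\ln\E e^{-\lambda W}\le R\big(\tau d(\alpha)+d(\beta)\big)+z\omega+o(1).
\]
Take the infimum over $S,\alpha,\beta,R$.
\end{proof}

For the upper bound, fix $\lambda<\infty$ and recall \eqref{scales}. The two
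$(j-1)$-marginals of a type are equal, so a type is the $j$-marginal of a unique
stationary Markov chain $\alpha$ of order $j-1$. We identify the two, and note
that $d(\alpha)=u_j(\alpha)$. The number of types is at most
\begin{equation}\label{types}
(m+1)^{q^j}=\exp\big(O(nk^2q^{-\ell})\big)=e^{o(n/k)},
\end{equation}
so they can be treated one at a time. The next lemma shows that the cost of
having a given type and the cost of avoiding given longer words add up.

\begin{lemma}\label{one}
Let $U\subset A^{k+1}$. Let $W_U$ be the number of cyclic $(k+1)$-windows of $X$
that belong to $U$, and let $U^+\subset A^{k+r}$ be the set of words having a
window in $U$. For every type $\alpha$,
\[
-\ln\E\big[e^{-\lambda W_U};\,X\text{ has type }\alpha\big]
\ge(m-k-r)\left(d(\alpha)+\frac{1-e^{-\lambda}}{r+\ell}\,\alpha(U^+)\right).
\]
\end{lemma}
\begin{proof}
Let $Q$ be the law on words of type $\alpha$ with weights proportional to
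$e^{-\lambda W_U}$. The left side equals $D(Q)+\lambda\E_QW_U$. The law $Q$ is
invariant under rotations. So its $j$-marginal is that of $\alpha$, and its
entropy increments $u_1,\ldots,u_m$ are nonnegative and nondecreasing, with
$u_j=d(\alpha)$. Consequently the left side is at least
\begin{equation}\label{rate}
(m-k-r)\big(u_{k+r}+\lambda\,\E_QW_U/m\big).
\end{equation}
Let $Q'$ and $\alpha'$ be the marginals of $Q$ and $\alpha$ on $k+r$ letters.
By the Markov property, the $Q'$-mean of the logarithm of the density of
$\alpha'$ is $D_j(\alpha)+(r+\ell)u_j$. Hence
\[
D(Q'\,|\,\alpha')=\sum_{i=j+1}^{k+r}(u_i-u_j)
\le(r+\ell)\big(u_{k+r}-d(\alpha)\big).
\]
Moreover $Q'(U^+)\le r\,\E_QW_U/m$, and Jensen's inequality gives
\[
D(Q'\,|\,\alpha')+\lambda Q'(U^+)
\ge-\ln\big(1-(1-e^{-\lambda})\alpha(U^+)\big)
\ge(1-e^{-\lambda})\alpha(U^+).
\]
Substituting these three estimates into \eqref{rate} proves the lemma.
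\end{proof}

We next let $U$ be the set of words that start a match with $Y$. The sequence
$Y$ could make $\alpha(U^+)$ small by repeating or overlapping its own words.
Because $r=o(k)$, this cannot be done at a cost of order $n/k$. Because
$\ell=o(r)$, nothing is lost in the denominator $r+\ell$. Put
\[
Z_\alpha=\E\big[e^{-\lambda W};\,X\text{ has type }\alpha\big].
\]

\begin{lemma}\label{two}
Fix $\lambda<\infty$, $C>0$ and $K\ge1$, and put $z=c(1-e^{-\lambda})$. For
large $n$ and each type $\alpha$ with $Z_\alpha\ge e^{-Cn/k}$, there is a
stationary law $\beta$ on $A^{\Z}$ with $k\,d(\beta)\le C+1$ and
\[
-\frac kn\ln Z_\alpha\ge k\big(\tau d(\alpha)+d(\beta)\big)
+z\int(f_j\wedge K)(g_j\wedge K)-o(1).
\]
The error term is uniform in $\alpha$.
\end{lemma}
\begin{proof}
Let $U=\{aY_{t+1}^{t+k}:1\le t\le n-k,\ a\ne Y_t\}$. Only $k$ cyclic windows of
$X$ wrap around, so $W\ge W_U-k$. Put
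$\kappa=(m-k-r)(1-e^{-\lambda})/(r+\ell)$, and let $Q$ be the law on $A^n$ which
gives $Y$ a weight proportional to $e^{-\kappa\alpha(U^+)}$. Lemma \ref{one},
applied conditionally on $Y$, yields
\begin{equation}\label{gibbs}
-\ln Z_\alpha\ge-\lambda k+(m-k-r)d(\alpha)+D(Q)+\kappa\,\E_Q\,\alpha(U^+).
\end{equation}
The last three terms are nonnegative. Thus $d(\alpha)=O(1/k)$ and
$D(Q)\le(C+1)n/k$. Take $\beta=\bar Q$ as in Lemma \ref{ent}(d), so that
$d(\beta)\le D(Q)/n$. Since $\kappa r(n-k)(1-p)p^k\sim zn/k$, it is enough to
prove that
\begin{equation}\label{goal}
\E_Q\,\alpha(U^+)\ge r(n-k)(1-p)p^k\left(\int(f_j\wedge K)\,g_j-o(1)\right).
\end{equation}

The set $U^+$ is the union, over $1\le s\le r$ and $1\le t\le n-k$, of the sets
\[
C_{s,t}=\big\{v\in A^{k+r}:\ v_s\ne Y_t,\ v_{s+1}^{s+k}=Y_{t+1}^{t+k}\big\},
\]
each of volume $(1-p)p^k$. Remove from $C_{s,t}$ all the $C_{s',t'}$ with
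$t'\le t$ and $(s',t')\ne(s,t)$, and call the rest $C^*_{s,t}$. The sets
$C^*_{s,t}$ are disjoint. Now let $Y$ have law $Q$, choose $s,t$ uniformly and
independently, and then choose $V$ uniformly in $C_{s,t}$. We have
\begin{equation}\label{palm}
\E_Q\,\alpha(U^+)\ge r(n-k)(1-p)p^k\,\E\big[f_{k+r}(V);\,V\in C^*_{s,t}\big].
\end{equation}
Let $\mathcal F$ be generated by $(s,t,Y_1^t)$. In the chain rule for $D(Q)$,
each letter contributes to at most $k$ of the windows $Y_{t+1}^{t+k}$. So the
conditional law of $V$ given $\mathcal F$ has mean relative entropy at most
\[
\frac{k\,D(Q)}{n-k}+\ln\frac q{q-1}=O(1).
\]
Lemma \ref{ent}(a), applied conditionally, gives the following principle.
\begin{quote}
$(*)$ If $E\subset A^{k+r}$ is determined by $\mathcal F$ and has volume at most
a deterministic $o(1)$, then $\P(V\in E)=o(1)$.
\end{quote}

We use it twice. First suppose that $V\in C_{s',t'}$, where
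$(s',t')\ne(s,t)$ and $b:=t-t'\ge0$. Then $V$ solves the $k$ equations
\begin{equation}\label{eqs}
v_{s'+i}=Y_{t'+i}\quad(1\le i\le b\wedge k),\qquad
v_{s'+i}=v_{s-b+i}\quad(b<i\le k).
\end{equation}
Their solution set is determined by $\mathcal F$. There are three cases.
\begin{itemize}
\item If $b\ge k$, the solution set has volume $p^k$.
\item If $b<k$ and $s'\ne s-b$, the second group in \eqref{eqs} equates
coordinates at a fixed nonzero distance, so its solution set has volume
$p^{k-b}$. That of the first group has volume $p^b$. The volume for both
groups together is at most $p^{k/2}$.
\item If $b<k$ and $s'=s-b$, then $b\ge1$, and the equation with $i=b$ says
$V_s=Y_t$. This is impossible.
\end{itemize}
The union of the solution sets in the first two cases has volume at most
$rnp^k+rkp^{k/2}=o(1)$. By $(*)$, $\P(V\notin C^*_{s,t})=o(1)$.

Second, Lemma \ref{ent}(c) gives
$\int|f_{k+r}(v)-f_j(v_{s+1}^{s+j})|\,dv=O(k^{-1/4})$. The integrand therefore
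exceeds $k^{-1/8}$ only on a set of volume $O(k^{-1/8})$. By $(*)$ again,
$f_{k+r}(V)\ge f_j(Y_{t+1}^{t+j})-k^{-1/8}$ with probability $1-o(1)$. Hence
\[
\E\big[f_{k+r}(V);\,V\in C^*_{s,t}\big]
\ge\E\big[f_j(Y_{t+1}^{t+j})\wedge K\big]-o(1).
\]
The law of $Y_{t+1}^{t+j}$ is within $k/n$ in total variation of the
$j$-marginal of $\beta$. With \eqref{palm}, this proves \eqref{goal}.
\end{proof}

The bound just obtained has a fixed window length and truncated densities. The
last lemma compares it with \eqref{Psi}. In this lemma $j$ is any integer.

\begin{lemma}\label{trunc}
For $z,\epsilon>0$ there are $K\ge1$ and $j_0$ such that, for all $j\ge j_0$ and
all stationary laws $\alpha,\beta$ on $A^{\Z}$,
\[
J:=j\big(\tau d(\alpha)+d(\beta)\big)+z\int(f_j\wedge K)(g_j\wedge K)
\ge\Psi_\tau(z)-\epsilon .
\]
\end{lemma}
\begin{proof}
Put $C=z\max(1,1/\tau)$. For $\delta\in(0,1/2)$ and an integer $T\ge1$, both to
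be chosen, define
\[
\ln K_0=3(C+\ln2)/\delta,\qquad\ln K=3(TC+\ln2)/\delta .
\]
Since $\Psi_\tau(z)\le z$, we may assume $J\le z$. Then
$jd(\alpha)\le C$ and $jd(\beta)\le C$.

Let $E$ be the set of words of length $Tj$ at which $f_{Tj}\le K$, and whose
first and last $j$-windows both satisfy $f_j\le K_0$. Lemma \ref{ent}(a) gives
$\alpha(E)\ge1-\delta$. Let $\nu$ be the $Tj$-marginal of $\alpha$ conditioned
on $E$, and let $\alpha'=\bar\nu$, with densities $f_i'$. Define $\beta'$ and
$g_i'$ in the same way. By Lemma \ref{ent}(b) and (d),
\[
jd(\alpha')\le\frac{jd(\alpha)}{1-\delta}+\frac4T,\qquad
jd(\beta')\le\frac{jd(\beta)}{1-\delta}+\frac4T .
\]

Let $i\le j$, and condition on the position of the origin in $\alpha'$. An
$i$-window inside one word has density at most $(f_i\wedge K)/(1-\delta)$. An
$i$-window that meets two words has density at most $(2K_0)^2$, and this
happens for a fraction at most $1/T$ of the positions. So
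$f_i'\le(f_i\wedge K)/(1-\delta)+4K_0^2/T$, and likewise for $g_i'$. Using these
bounds one after the other, we get
\begin{equation}\label{overlap}
\int f_i'g_i'\le\frac1{(1-\delta)^2}\int(f_i\wedge K)(g_i\wedge K)
+\frac{12K_0^2}T,\qquad i\le j .
\end{equation}
For every $i$ we also have $\int f_i'g_i'\le\max f_i'\le(2K)^{i/j+2}$.

Take $R=j-j^{2/3}$. By Chebyshev's inequality, $N_R$ lies in $[j-2j^{2/3},j]$
with probability at least $1-j^{-1/3}$. For $i$ in this interval, Lemma
\ref{ent}(c) shows that the integral on the right of \eqref{overlap} differs
from its value at $i=j$ by at most $4K\sqrt C\,j^{-1/6}$. The other values of
$N_R$ contribute $o(1)$ to $\E\int f'_{N_R}g'_{N_R}$, by the Cauchy--Schwarz
inequality and the boundedness of $\E(2K)^{2N_R/j}$. Using $\alpha',\beta',R$ in
\eqref{Psi}, we find
\[
\Psi_\tau(z)\le\frac J{(1-\delta)^2}+\frac{4(\tau+1)+12zK_0^2}T+o(1)
\]
as $j\to\infty$, uniformly in $\alpha,\beta$. Recall that $J\le z$ and that
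$K_0$ does not depend on $T$. Choose $\delta$ small, then $T$ large, and then
$j_0$ large.
\end{proof}

\begin{proof}[Proof of \eqref{limit}]
Let $\lambda<\infty$ and $\epsilon>0$. Apply Lemma \ref{two} with $C=c+1$ and
with $K$ from Lemma \ref{trunc}. Since $k\ge j$ and $C>\Psi_\tau(z)$, every type
satisfies $-(k/n)\ln Z_\alpha\ge\Psi_\tau(z)-\epsilon-o(1)$. Summing over the
types and using \eqref{types} gives
\[
\liminf\Big(-\frac kn\ln\E e^{-\lambda W}\Big)\ge\Psi_\tau(z).
\]
This extends to $\lambda=\infty$, because $\P(W=0)\le\E e^{-\lambda W}$ for all
$\lambda$ and $\Psi_\tau$ is continuous. Lemma \ref{lower} is the reverse
inequality.
\end{proof}

\section{The phase transition}\label{PT}
We begin with the constant \eqref{ctau}. With $u=1-x\le1$, minimization over
$y$ gives
\[
\min_{y\ge0}\big[h(x)+h(y)+z(x-1)(y-1)\big]
=h(1-u)-(e^{zu}-1-zu)=:\psi_z(u).
\]
Here $\psi_z(0)=\psi_z'(0)=0$ and $\psi_z''(u)=(1-u)^{-1}-z^2e^{zu}$. Since
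$1-u\le e^{-u}$, we have $\psi_1\ge0$. For $z>1$ we have $\psi_z''(0)<0$, so
$\psi_z$ takes negative values. Therefore $c_1=1$, and
$\min(1,\tau)\le c_\tau\le\max(1,\tau)$ in general.

\begin{proof}[Proof of Theorem \ref{main}(i)]
We have $R\,d(\alpha)\ge\E D_{N_R}(\alpha)$ and $D_i(\alpha)=\int h(f_i)$. Thus
the expression minimized in \eqref{Psi} is at least
\begin{equation}\label{point}
z+\E\int\Big[\tau h(f_{N_R})+h(g_{N_R})+z(f_{N_R}-1)(g_{N_R}-1)\Big].
\end{equation}
For $z\le c_\tau$ the integrand is nonnegative, by \eqref{ctau}. Hence
$\Psi_\tau(z)\ge z$, and the reverse inequality was noted after \eqref{Psi}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Take $x,y$ as in \eqref{ctau}, and let $S$ have $L+1$ letters, with $L$ large.
Let $\alpha$ be i.i.d., with one-letter density $x$ at a distinguished letter
and $1+(1-x)/L$ at the others. Define $\beta$ in the same way from $y$. Then
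\[
\delta:=1-\int f_1g_1=\frac{(1-x)(y-1)}L,\qquad
\tau d(\alpha)+d(\beta)=\frac{\tau h(x)+h(y)}L+O(L^{-2}),
\]
and $\E\int f_{N_R}g_{N_R}=\E(1-\delta)^{N_R}=e^{-R\delta}$. Put $R=v/\delta$
with $v>0$, let $L\to\infty$, and optimize over $x,y$. This gives
$\Psi_\tau(z)\le c_\tau v+ze^{-v}$. Now take $v=\ln(z/c_\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(iii)]
By (ii), $z-\Psi_1(z)\ge z-1-\ln z\sim(z-1)^2/2$. For the other bound, let
$1\le z\le2$. Choose $u_0>0$ so that $h(1-u)\ge2|u|$ for $u\le-u_0$. For those
$u$ we have $\psi_z(u)\ge0$. The function $\psi_1''$ is positive except at $0$,
where it behaves like $u^2/2$. Hence there are constants $C_1,C_2>0$ such that,
on $[-u_0,1]$,
\[
\psi_z(u)\ge\psi_1(u)-C_2(z-1)u^2\ge C_1u^4-C_2(z-1)u^2
\ge-\frac{C_2^2}{4C_1}(z-1)^2 .
\]
Inserting this into \eqref{point} gives $z-\Psi_1(z)=O((z-1)^2)$.
\end{proof}

\section{Large deviations}\label{LD}
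We return to a general letter law and write $\pi(w)=\prod_i\pi_{w_i}$. Two
estimates cover the ranges on either side of the critical window. The first
comes from the longest run.

\begin{lemma}\label{crude}
We have $-\ln\P(M<k)=O(n/k)$.
\end{lemma}
\begin{proof}
Let $i$ be the least integer with $\pi_0^i\le1/k$. Then $i=O(\ln k)$ and
$\pi_0^i\ge\pi_0/k$. By \eqref{runs}, with $\pi_0$ in place of $p$, the sequence
$Y$ has no run of $i$ zeros with probability at least $(1-1/k)^n$. Cut $X$ into
segments of length $\lfloor k/2\rfloor$, ignoring a final remainder. By
\eqref{runs} again, each segment contains such a run with probability bounded
away from $0$. Every $k$-window of $X$ contains a whole segment. So $M<k$ if all
the segments contain a run of $i$ zeros and $Y$ does not.
\end{proof}

The second estimate uses two general inequalities. Let $E_i$ be finitely many
events, each determined by a specified set of independent letters. Write
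$i\sim i'$ if $i\ne i'$ and the two sets meet. Put
\[
\delta=\max_i\sum_{i'\sim i}\P(E_{i'}),\qquad
\Delta=\sum_{\{i,i'\}:\,i\sim i'}\P(E_i\cap E_{i'}).
\]
Suen's inequality, in the form of \cite[Theorem 2]{J}, says that none of the
events occurs with probability at most
$\exp(-\sum\P(E_i)+\Delta e^{2\delta})$. The local lemma
\cite[Lemma 5.1.1]{AS} says that this probability is at least $\prod(1-x_i)$,
provided that $0\le x_i<1$ and $\P(E_i)\le x_i\prod_{i'\sim i}(1-x_{i'})$ for
all $i$.

\begin{lemma}\label{sparse}
Let $\mathcal W\subset A^k$ and
$\theta=p^{-k}\sum_{w\in\mathcal W}\pi(w)^2$.\\
(a) If $kn\max_{w\in\mathcal W}\pi(w)\to0$, then
$-\ln\P(M<k)\ge(\theta-o(1))\mu$.\\
(b) If $knp^k\theta+k\pi(\mathcal W^c)\to0$, then
$-\ln\P(M<k)\le(1+o(1))\big(\theta\mu+m\pi(\mathcal W^c)\big)$.
\end{lemma}
\begin{proof}
Let $E_{s,t}$ be the event that $(s,t)$ is counted by $W$ and
$X_s^{s+k-1}\in\mathcal W$. These events have total probability
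$(1+o(1))\theta\mu$. Two of them share letters only if $|s-s'|\le k$ or
$|t-t'|\le k$.

(a) Put $\epsilon=\max_{\mathcal W}\pi(w)$. Then $\delta=O(kn\epsilon)=o(1)$.
If exactly one of the two inequalities above holds, then
$\P(E_{s,t}\cap E_{s',t'})\le\epsilon\,\P(E_{s,t})$, because one of the windows
at $(s',t')$ is independent of all the other letters involved. Such pairs
contribute $O(kn\epsilon\mu)$ to $\Delta$. If both inequalities hold and
$s-t=s'-t'$, the events are disjoint. If both hold and $s-t\ne s'-t'$, the
events require $2k$ equalities between letters. These form a forest, since a
path alternating between the two diagonals moves by a fixed nonzero amount
every two steps. Revealing each tree from a root bounds the probability by
$(\max_a\pi_a)^{2k}$. There are $O(mnk^2)$ such pairs and $(\max_a\pi_a)^2<p$.
Hence $\Delta=o(\mu)$, and Suen's inequality gives (a).

(b) Add the events $\{X_s^{s+k-1}\notin\mathcal W\}$ to the family. If no event
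of the enlarged family occurs, then $M<k$. Both $\delta$ and the largest
probability of an event are $O(knp^k\theta+k\pi(\mathcal W^c))=o(1)$. So the
local lemma applies with $x_i=(1+o(1))\P(E_i)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nonuniform}]
Under the law $p^{-k}\pi(w)^2$ on $A^k$, the variable $-\ln\pi(w)$ is a sum of
$k$ i.i.d.\ terms of mean $H$ and variance $\sigma^2>0$. By the central limit
theorem, $\theta\to\Phi(x)$ for each of the sets
\[
\mathcal W_1=\{w:\pi(w)\le1/(k^2n)\},\qquad\mathcal W_2=\{w:\pi(w)\le k/n\}.
\]
Lemma \ref{sparse}(a) for $\mathcal W_1$ gives
$-\ln\P(M<k)\ge(\Phi(x)-o(1))\mu$.

For the converse, pass to a subsequence along which $knp^k$ has a limit in
$[0,\infty]$. We have $\ln(1/p)-H=D(\pi^2/p\,|\,\pi)>0$, so this limit is $0$
unless $x=-\infty$. If it is infinite, then $\Phi(x)=0$, and Lemma \ref{crude}
gives $-\ln\P(M<k)=o(\mu)$. If it is finite, use $\mathcal W_2$. Then
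$knp^k\theta\to0$, since either $knp^k$ or $\theta$ tends to $0$. Also
$\pi(\mathcal W_2^c)\le(n/k)\sum_w\pi(w)^2=np^k/k$. Lemma \ref{sparse}(b) now
gives $-\ln\P(M<k)\le(\Phi(x)+o(1))\mu$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{range}]
Part (ii) follows from Theorem \ref{nonuniform} by passing to subsequences. For
(i), pass to a subsequence along which $k\mu/n\to c\in[0,\infty]$. If $c=0$, the
ratio $-\mu^{-1}\ln\P(M<k)$ tends to $1$ by Lemma \ref{sparse} with
$\mathcal W=A^k$. If $0<c<\infty$, it tends to $\Psi_\tau(c)/c$ by Theorem
\ref{main}. If $c=\infty$, it tends to $0$ by Lemma \ref{crude}. The limit is
$1$ exactly when $c\le c_\tau$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{count}]
By Theorem \ref{main}(i), $\mu^{-1}\ln\E e^{-\lambda W}\to e^{-\lambda}-1$ for
all $\lambda$ in a neighborhood of $\ln(1/x)$. Markov's inequality at
$\lambda=\ln(1/x)$ gives the upper bound. For the lower bound, take $y<x$ close
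to $x$, and tilt the law of $W$ by $y^W$. The limiting cumulant is
differentiable at $\ln(1/y)$, so Chernoff's bound shows that $W/\mu\to y$ in
probability under the tilted law. Undoing the tilt gives
$\liminf\mu^{-1}\ln\P(W\le x\mu)\ge-h(y)$. Let $y\uparrow x$.
\end{proof}

\section{The conditioned sequences}\label{CS}
\begin{proof}[Proof of Theorem \ref{structure}]
A word of type $\alpha$ has $\Theta=\int|f_j-1|$. For every finite $\lambda$,
the probability that $M<k$ and $X$ has type $\alpha$ is at most $Z_\alpha$. By
\eqref{limit} and \eqref{types}, it is enough to find $\lambda$ such that
$-(k/n)\ln Z_\alpha$ exceeds $\Psi_\tau(c)$ by a fixed positive amount for all
the types to be excluded. This is clear if $Z_\alpha<e^{-(c+1)n/k}$. To the
other types we apply Lemma \ref{two} with $C=c+1$.

(i) Suppose $\int|f_j-1|>\epsilon$. Lemma \ref{ent}(c) gives
$k\,d(\alpha)\ge\epsilon^2/2$. Put $\theta=c/c_\tau<1$ and
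$z=c(1-e^{-\lambda})$, so that $\Psi_\tau(z/\theta)=z/\theta$. Take $K$ from
Lemma \ref{trunc} for the parameters $z/\theta$ and $\epsilon'$. Splitting the
entropy term of Lemma \ref{two} in the proportions $1-\theta$ and $\theta$, we
get
\[
-\frac kn\ln Z_\alpha\ge(1-\theta)\frac{\tau\epsilon^2}2
+\theta\Big(\frac z\theta-\epsilon'\Big)-o(1).
\]
For $\lambda$ large and $\epsilon'$ small, this exceeds $c=\Psi_\tau(c)$ by a
fixed amount.

(ii) Suppose $\int|f_j-1|\le\epsilon$. Since $D_j(\beta)\le c+2$, Lemma
\ref{ent}(a) gives
\[
\int(f_j\wedge K)(g_j\wedge K)\ge\int(g_j\wedge K)-K\epsilon
\ge1-\frac{c+2+\ln2}{\ln K}-K\epsilon .
\]
Choose $\lambda$ and $K$ large, and then $\epsilon$ small. The resulting lower
bound in Lemma \ref{two} is as close to $c$ as we wish, and $c>\Psi_\tau(c)$.
\end{proof}

\section{Open problems}\label{OP}
Above the threshold we have described $\Psi_\tau$ only by the variational
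formula \eqref{Psi} and by bounds. We do not know whether it has a closed form,
or whether $c_\tau$ is its only singularity. A related question is the rate of
$\P(W\le x\mu)$ when $x>0$ and $c(1-x)>c_\tau$. The Laplace transform need not
determine this rate if $\Psi_\tau$ fails to be differentiable.

It is also natural to let $X$ and $Y$ be Markov chains. The dichotomy between
Theorems \ref{main} and \ref{nonuniform} suggests a sharp threshold for the
chain of maximal entropy on a given transition graph, whose words of a given
length have comparable probabilities, and a Gaussian crossover for the other
chains.

\end{document}
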